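# Critical radii for instance-based prediction of real- and vector-valued attributes

Claude

*Autonomous unpublished manuscript*

Kibler, Aha, and Albert showed that a function with slope at most $B$ can be predicted to within $\gamma$ once random noise-free instances cover the domain at radius $\gamma/2B$. This paper determines how far that radius can be enlarged in a general metric space. Let $\rho=\gamma/B$, let $P(r)$ be the packing number at radius $r$, and let $\epsilon,\delta$ be the usual failure parameters.

For one output, the optimal number of instances is $\Theta((P(2\rho)+\ln(1/\delta))/\epsilon)$ with absolute constants, provided $P(2\rho)\ge2$ and $\epsilon,\delta<1/8$. A rule with no parameters attains it. For $p$ outputs with Euclidean error and small $\epsilon,\delta$, there are two thresholds. At $r=(1-\eta)\sqrt2\rho$, a polynomial-time averaging algorithm needs only $P(r)/(\eta\epsilon)$ instances, up to logarithmic factors, whatever $p$ is. This is optimal in the worst case for small $\eta$ and $p\ge1/(2\eta)$. Beyond $\sqrt2\rho$, some spaces force a factor exponential in $p$. A bound linear in $P(r)$ survives below $\sqrt{2+2/p}\,\rho$, and no bound in terms of $P(r)$ exists above it.

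Rules that are linear in the stored values have critical radius $\rho$. In the $n$-dimensional cube, with one output and suitably small $\rho,\epsilon,\delta$, they need $\Omega(2^n/n^2)$ times the optimal number of instances.

*Key words:* instance-based prediction, bounded slope, sample complexity, lower bounds, storage reduction.

## 1. Introduction

Instance-based prediction estimates a function at a new point from its values at stored instances. Kibler, Aha, and Albert (1989) justified it by a coverage argument: if most points lie within $\gamma/2B$ of a training instance, then interpolation is usually accurate to within $\gamma$. They regarded the extension to several outputs as routine, and they expected that most instances could be discarded without loss of accuracy.

The radius in this argument governs its cost. Doubling it divides the packing number of an $n$-dimensional cube by about $2^n$. In a general metric space, doubling it can turn an infinite packing number into a finite one. We therefore ask for which radii $r$ the packing number $P(r)$ controls the number of instances needed. Table 1 gives the answers.

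TABLE 1. Instances needed, for small $\epsilon,\delta$ and omitting logarithmic factors. Lower bounds are worst cases over metric spaces.

| Rules and outputs | Radius $r$ | Instances |
|---|---|---|
| Linear rules | $\rho$ | $O(P(r)/\epsilon)$ |
| | above $\rho$ | no bound |
| All rules, one output | $2\rho$ | $\Theta(P(r)/\epsilon)$ |
| | above $2\rho$ | no bound |
| All rules, $p$ outputs | $(1-\eta)\sqrt2\rho$ | $O(P(r)/\eta\epsilon)$, tight for small $\eta$ and $p\ge1/(2\eta)$ |
| | above $\sqrt2\rho$ | $\Omega(e^{cp}P(r)/\epsilon)$ for $p\ge4$ |
| | $(1-\eta)\sqrt{2+2/p}\,\rho$ | $O_{p,\eta}(P(r)/\epsilon)$ |
| | above $\sqrt{2+2/p}\,\rho$ | no bound |

The first row is the familiar guarantee for the nearest neighbor rule; see Berend and Kontorovich (2012) for coverage bounds of this kind. The lower bound for one output is also standard. The fat-shattering dimension at scale $\gamma$ is the packing number at $2\rho$, a fact that Ashlagi *et al.* (2026) use for classification with a margin.

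Earlier upper bounds for numeric prediction give up part of the scale or measure a different error. Anthony and Bartlett (2000) and Hanneke *et al.* (2019) use the fat-shattering dimension at a fraction of $\gamma$. Bartlett and Long (1998) and Gottlieb *et al.* (2017) bound mean losses rather than the probability of an error above $\gamma$. Attias *et al.* (2023) study our criterion for arbitrary scalar classes, through a dimension defined by one-inclusion graphs. For several outputs, Zaichyk *et al.* (2019) allow noise, but the output dimension enters the exponent of their rate. We know of no earlier bound for this problem that is tight to absolute constants on general spaces, and of no earlier determination of the thresholds for several outputs. The threshold at $\sqrt2\rho$ is the main result.

Section 2 describes three algorithms. Section 3 proves their guarantees. Section 4 gives the lower bounds and examples, and Sect. 5 discusses what remains open.

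## 2. Algorithms and illustrations

Instances lie in a separable metric space $(X,d)$. Values lie in $R^p$, with Euclidean norm $|\cdot|$. We write $P(r)$ for the largest number of points of $X$ whose mutual distances all exceed $r$, and we put
$$\rho=\gamma/B,\qquad J_p=\sqrt{2+2/p}.$$
The letters $c,C$ denote positive absolute constants. Constants in asymptotic notation are absolute unless a subscript says otherwise.

**Definition**

A *task* consists of a probability distribution $\mu$ on $X$ and a function $f$ such that $|f(x)-f(y)|\le B\,d(x,y)$ on the support of $\mu$. A rule receives $m$ independent instances from $\mu$, with their values, and returns a function $\bar f$. It *succeeds with $m$ instances* if, for every task, with probability at least $1-\delta$,
$$\mu\{x:|f(x)-\bar f(x)|>\gamma\}\le\epsilon .$$

If $p=1$ or $X$ is Euclidean, the extension theorems of McShane and Kirszbraun show that requiring the slope bound on all of $X$ changes nothing.

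A rule is *linear* if it predicts $\sum_i w_if(x_i)$, where the real weights may depend on $x,x_1,\dots,x_m$ and on private randomness, but not on the values. The nearest neighbor rule is linear. So are both rules of Kibler *et al.*, the similarity-weighted average and linear interpolation.

The *envelope rule* (Table 2) is the central interpolant of Sukharev (1978), with the slope estimated from the data as in Calliess *et al.* (2020). It uses none of $B,\gamma,\epsilon,\delta$. Only its analysis here is new.

TABLE 2. The envelope rule (one output)

> - Let $\hat B$ be the largest slope between two training instances (0 if they all coincide).
> - Let $f^-(x)=\max_i\,[f(x_i)-\hat Bd(x,x_i)]$ and $f^+(x)=\min_i\,[f(x_i)+\hat Bd(x,x_i)]$.
> - Predict $(f^-(x)+f^+(x))/2$.

The *filter rule* (Table 3) saves storage by keeping instances with locally extreme values. For $p=1$ and $U=\{1,-1\}$, it predicts the midpoint of the largest and smallest stored values within distance $r$.

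TABLE 3. The filter rule (radius $r$, finite set $U$ of unit vectors)

> - For each $u\in U$, scan the training set in decreasing order of $\langle u,f\rangle$, breaking ties by independent uniform labels. Put an instance in $A_u$ if it is farther than $r$ from every instance already there.
> - Given $x$, let $Y$ be the set of values of the members of $\bigcup_uA_u$ within $r$ of $x$.
> - Let $Q$ be the set of vectors $q$ such that $|q-y|\le Br$ for all $y\in Y$, and $\langle u,q\rangle\le\max_{y\in Y}\langle u,y\rangle$ for all $u\in U$.
> - Predict the center of the smallest ball containing $Q$ (0 if $Y$ or $Q$ is empty).

To illustrate, take many equally likely points at mutual distance $2\rho$. Give a tenth of them the value $2\gamma$ and the rest the value 0. At a new point with the rarer value, a randomly chosen nearest neighbor usually errs by $2\gamma$, and the sample mean errs by about $1.8\gamma$. Once both values have been seen, the envelope rule and the filter rule with $r=2\rho$ predict $\gamma$ at every new point. That prediction is always within tolerance.

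With many outputs, the filter rule needs many directions $u$. The *averaging rule* (Table 4) avoids them. Each stored instance $a$ pulls nearby predictions toward the point halfway between its true value and its current prediction. This choice of target produces the cancellation in Lemma 2.

TABLE 4. The averaging rule (radius $r$, slack $0<\eta\le1/2$, values scaled so that $Br=1$)

> For a training instance $x$, write $\xi_x=|f(x)-\bar f(x)|^2-1/2$. The *update by $a$* replaces $\bar f(x)$, simultaneously for all $x\in X$ with $d(x,a)\le r$, by
> $$(1-s)\bar f(x)+s\,\frac{f(a)+\bar f(a)}2 .$$
>
> - Store a maximal set of training instances with mutual distances above $r$. Let $\bar f$ be its nearest neighbor predictor, with ties broken by storage order.
> - Run one phase for each $\kappa=1/4,1/8,\dots$, ending with the first $\kappa\le\eta$:
>   - Set $\lambda=(2/\kappa)\ln(1024m^2/\kappa)$ and $s=1/(16\lambda)$.
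>   - While some $\xi_x>\kappa$, find the training instance $a$ whose update leaves $\Phi=\sum_x\exp(\lambda\xi_x)$ smallest. Store it and apply its update.

Training instances are counted with multiplicity, and one may be stored repeatedly. A prediction at a new point is computed by replaying the updates.

## 3. Theoretical justification

We first strengthen the coverage lemma so that it takes the values into account. This handles the envelope and filter rules. We then analyze the averaging rule separately. All packing numbers in this section are assumed finite.

### 3.1. Ordered coverage lemma

The following lemma supplies most points with a nearby instance whose value is at least as large as their own. Its counting argument is in the spirit of stable sample compression (Bousquet *et al.* 2020).

**Lemma 1**

Let $g$ be a measurable real function. Scan $m$ random instances in decreasing order of $g$ as in Table 3, and let $A$ be the set kept. Call $x$ *covered* if some $a\in A$ has $d(x,a)\le r$ and $g(a)\ge g(x)$. Then $|A|\le P(r)$, and with probability at least $1-\delta$ the uncovered set has measure at most
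$$e\,\bigl(P(r)+\lceil\ln(1/\delta)\rceil\bigr)/m .$$

*Proof*

The bound on $|A|$ is immediate. Let $P=P(r)$ and $k=\lceil\ln(1/\delta)\rceil$, and let $W$ be the uncovered measure. Draw $m+k$ instances with their tie-breaking labels. Call a set $Z$ of $k$ of them *bad* if none of its members is covered when the other $m$ are used for training. By symmetry, $E[W^k]$ is the expected fraction of $k$-subsets that are bad.

Fix the instances and a bad $Z$, and scan all $m+k$ in order. An instance within $r$ of one already kept is covered, so it lies outside $Z$ and is discarded. Every other instance is either a member of $Z$ or is kept. Record these two outcomes as 1 and 0.

The resulting word determines $Z$, since the scan can be replayed from it. It has $k$ ones and at most $P$ zeros, and appending zeros loses no information. Hence at most $\binom{P+k}k$ sets are bad, and
$$E[W^k]\le\binom{P+k}k\Big/\binom{m+k}k\le\Bigl(\frac{P+k}m\Bigr)^k .$$
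Markov's inequality gives $\Pr[W>e(P+k)/m]\le e^{-k}\le\delta$. ∎

Taking $g$ constant shows that the nearest neighbor rule succeeds once $m\ge e(P(\rho)+\lceil\ln(1/\delta)\rceil)/\epsilon$, for any $p$.

### 3.2. Prediction from ordered coverage

A point that is covered from above and from below can be predicted at twice the nearest neighbor radius.

**Theorem 1**

For $p=1$, the envelope rule succeeds whenever
$$m\ge\frac{11}\epsilon\bigl(P(2\rho)+\lceil\ln(4/\delta)\rceil\bigr).$$

*Proof*

Apply Lemma 1 with $r=2\rho$ to $g=f$ and to $g=-f$. Each uncovered set has measure at most $\epsilon/4$, except with probability $\delta/4$.

Next we account for the estimated slope. Split the sample into halves $S_1,S_2$, each of size at least $\lfloor m/2\rfloor$. Let
$$N_t(S_1)=\{x:|f(x)-f(a)|>t\,d(x,a)\text{ for some }a\in S_1\}.$$
Condition on $S_1$. For each $t$ with $\mu(N_t(S_1))>\epsilon/4$, the probability that $S_2$ misses $N_t(S_1)$ is at most $\exp(-\epsilon\lfloor m/2\rfloor/4)\le\delta/4$. These events are nested in $t$, so their union obeys the same bound. But $S_2$ always misses $N_{\hat B}(S_1)$. Thus $\mu(N_{\hat B}(S_1))\le\epsilon/4$ except with probability $\delta/4$. The same holds with the halves exchanged.

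Take $x$ in the support and outside these four exceptional sets. Since $x$ lies in neither $N_{\hat B}(S_j)$, we have $f^-(x)\le f(x)\le f^+(x)$. Some training instance $a$ within $2\rho$ of $x$ has $f(a)\ge f(x)$, and $\hat B\le B$, so $f^-(x)\ge f(x)-2\gamma$. Symmetrically, $f^+(x)\le f(x)+2\gamma$. The midpoint is therefore within $\gamma$ of $f(x)$. ∎

For several outputs we use the theorem of Jung (1901): a set of diameter $D$ in $R^p$ lies in a ball of radius $D/J_p$, and the regular simplex with edge $D$ lies in no smaller ball.

**Theorem 2**

Let $0<\eta<1$ and $r=(1-\eta)J_p\rho$. There is a set $U$ of $K\le(3/\sqrt\eta)^p$ unit vectors for which the filter rule stores at most $KP(r)$ instances and succeeds whenever
$$m\ge\frac{eK}\epsilon\bigl(P(r)+\lceil\ln(K/\delta)\rceil\bigr).$$
For $p=1$ the same holds with $\eta=0$ and $K=2$.

*Proof*

Let $U$ be a maximal set of unit vectors with mutual distances above $\sqrt{2\eta}$. Comparing volumes gives $K\le(1+\sqrt{2/\eta})^p\le(3/\sqrt\eta)^p$. Every unit vector has inner product at least $1-\eta$ with a member of $U$. For $p=1$, the set $\{1,-1\}$ has this property with $\eta=0$.

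Apply Lemma 1 to each $g=\langle u,f\rangle$, with $\delta/K$ in place of $\delta$. With probability at least $1-\delta$, all $x$ outside a set of measure at most $\epsilon$ are covered in every direction. For such $x$ in the support, $f(x)\in Q$.

Given $q,q'\in Q$, we can choose $u\in U$ and then $y\in Y$ so that
$$(1-\eta)|q-q'|\le\langle u,q-q'\rangle\le\langle u,y-q'\rangle\le Br .$$
Thus $Q$ has diameter at most $J_p\gamma$, and Jung's theorem completes the proof. ∎

### 3.3. Prediction with any number of outputs

We now remove the dependence on $p$ at every radius below $\sqrt2\rho$. If all instances are within $r$ of each other, the problem is to enclose their values in a small ball, and repeated averaging is a known way to do so (Bădoiu and Clarkson 2003). In general the neighborhoods overlap, and an update that helps one instance can harm another.

The next lemma shows that the effects of two neighbors on each other are jointly favorable when their errors are large. The exponential weights that exploit this are borrowed from boosting (Freund and Schapire 1997).

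**Lemma 2**

At any stage of the averaging rule, let $x,a$ be training instances with $d(x,a)\le r$, possibly equal. Let $\Delta(x,a)$ be the change in $\xi_x$ that the update by $a$ would cause. Then
$$\frac{e^{\lambda\Delta(x,a)}+e^{\lambda\Delta(a,x)}}2\le\exp\Bigl(s-\frac{\xi_x+\xi_a}{32}\Bigr).$$

*Proof*

Write
$$v_x=f(x)-\bar f(x),\qquad w=f(x)-f(a),\qquad z=\bar f(x)-\bar f(a).$$
Then $|w|\le1$ and $v_x-v_a=w-z$. The update adds $sh$ to $\bar f(x)$, where $h=v_a/2-z$. The new residual is
$$v_x-sh=(1-s)v_x+s(w+v_a/2).$$
Training residuals initially have length at most 1, so by induction they always have length at most 2. It follows that $|h|=|v_x-(w+v_a/2)|\le4$.

We have $\Delta(x,a)=-2s\langle v_x,h\rangle+s^2|h|^2$. Moreover,
$$\begin{aligned}
-2\langle v_x,h\rangle&=2\langle v_x,z\rangle-\langle v_x,v_a\rangle\\
&=\langle v_x+v_a,z\rangle+\langle w-z,z\rangle+\tfrac12\bigl(|w-z|^2-|v_x|^2-|v_a|^2\bigr)\\
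&=\langle v_x+v_a,z\rangle+\tfrac12\bigl(|w|^2-|z|^2-|v_x|^2-|v_a|^2\bigr).
\end{aligned}$$
Since $\lambda s=1/16$ and $|w|\le1$,
$$\lambda\Delta(x,a)\le s-\frac{\xi_x+\xi_a}{32}-\frac{|z|^2}{32}+t,\qquad t=\frac{\langle v_x+v_a,z\rangle}{16}.$$
Exchanging $x$ and $a$ negates $t$ and leaves the other terms unchanged. Finally, $|t|\le|z|/4$, so $\cosh t\le e^{t^2/2}\le e^{|z|^2/32}$. Averaging the two exponentials gives the claim. ∎

We also need the theorem of Motzkin and Straus (1965), in the following form. If a graph has no independent set of more than $\alpha$ vertices, then nonnegative vertex weights $\nu$ satisfy
$$\sum_{x\sim a}\nu_x\nu_a\ge\frac1\alpha\Bigl(\sum_x\nu_x\Bigr)^2,\tag{1}$$
where the first sum runs over ordered pairs that are adjacent or equal.

**Theorem 3**

Let $0<\eta\le1/2$, $r=(1-\eta)\sqrt2\rho$, and $P=P(r)$. For every $p$ and every training set of size $m$ with slope at most $B$, the averaging rule stores $O\bigl(\frac P\eta\ln\frac m\eta\bigr)$ instances and predicts every training value to within $\gamma$. It succeeds whenever
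$$m\ge C\Bigl(\frac P{\eta\epsilon}\ln^2\frac P{\eta\epsilon}+\frac1\epsilon\ln\frac1\delta\Bigr).$$
It uses a number of real operations polynomial in $m$, $p$, and $1/\eta$.

*Proof*

We show that each update shrinks $\Phi$, then count the updates, and finally pass from the training set to new instances.

Join two training instances when their distance is at most $r$. Independent sets in this graph have at most $\alpha=\min(P,m)$ vertices. Consider a moment in phase $\kappa$ at which some $\xi_x>\kappa$. Put
$$\nu_x=e^{\lambda\xi_x}/\Phi,\qquad H=\{x:\xi_x\ge\kappa/2\}.$$
Since $\Phi>e^{\lambda\kappa}$, the total weight outside $H$ is at most
$$\beta=me^{-\lambda\kappa/2}=\kappa/(1024m).$$

Suppose $a$ were drawn according to $\nu$, and let $\Phi'$ be the value of $\Phi$ after its update. By symmetrizing and applying Lemma 2,
$$\frac{E[\Phi']}\Phi-1=\sum_{x\sim a}\nu_x\nu_a\bigl(e^{\lambda\Delta(x,a)}-1\bigr)\le\sum_{x\sim a}\nu_x\nu_a\bigl(e^{s-(\xi_x+\xi_a)/32}-1\bigr).$$
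Note that $s\le\kappa/64$. For pairs inside $H$, the last factor is at most $e^{-\kappa/64}-1\le-\kappa/128$. By (1), these pairs have total weight at least $(1-\beta)^2/\alpha\ge1/(2\alpha)$. For the other pairs the factor is less than $1/2$, because every $\xi_x\ge-1/2$, and their total weight is at most $2\beta$. Therefore
$$\frac{E[\Phi']}\Phi-1\le-\frac\kappa{256\alpha}+\frac\kappa{1024m}\le-\frac\kappa{512\alpha}.$$
The instance chosen by the rule does at least as well as this average.

Phase $\kappa$ begins with every $\xi_x\le2\kappa$. This holds for the first phase because the initial residuals have length at most 1. So $\Phi$ starts at no more than $me^{2\lambda\kappa}$, and it exceeds $e^{\lambda\kappa}$ for as long as the phase continues. The number of updates in the phase is at most
$$1+\frac{512\alpha}\kappa(\ln m+\lambda\kappa)=O\Bigl(\frac\alpha\kappa\ln\frac m\kappa\Bigr).$$
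The last phase has $\kappa\ge\eta/2$, and the initial set has at most $\alpha$ members. Summing gives the storage bound. It also gives the running time, since each update tries $m$ candidates on $m$ instances. At the end every squared training error is at most $1/2+\eta$. In our units $\gamma^2=1/(2(1-\eta)^2)\ge1/2+\eta$, so every training error is at most $\gamma$.

The last step is the compression argument of Littlestone and Warmuth (1986). Let $k=O((P/\eta)\ln(m/\eta))$ be the storage bound. The predictor is determined by the ordered list of stored instances, with their values and phase numbers. Counting the initial step, there are at most $2/\eta$ phases, so there are at most $(3m/\eta)^k$ lists of indices and phase numbers.

For a fixed list, the predictor is independent of the other training instances, of which there are at least $m-k$. If it errs by more than $\gamma$ on a set of measure above $\epsilon$, they all miss that set with probability at most $e^{-\epsilon(m-k)}$. The rule therefore succeeds if
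$$\epsilon(m-k)\ge k\ln(3m/\eta)+\ln(1/\delta).$$
The stated bound on $m$ implies this when $C$ is large enough. ∎

## 4. Lower bounds and examples

This section shows that none of the radii $\rho$, $\sqrt2\rho$, and $J_p\rho$ can be increased. All the examples use the following form of an argument of Ehrenfeucht *et al.* (1989).

**Lemma 3**

Let $Z\subseteq X$ have $N\ge2$ points, and let $f$ be a random function on $Z$ with slope at most $B$. Suppose that, for every fixed training sequence from $Z$ and every $z\in Z$ absent from it, a rule errs by more than $\gamma$ at $z$ with probability at least $\tau$. If $\epsilon,\delta<\tau/4$, the rule can succeed only with $m\ge\tau N/(16\epsilon)$.

*Proof*

Spread probability $4\epsilon/\tau$ evenly over $N-1$ points, and put the rest on the remaining point. If $m\le\tau(N-1)/(8\epsilon)$, each of the $N-1$ points is absent with probability at least $1/2$. The fraction of them that are mispredicted then has mean at least $\tau/2$, so it exceeds $\tau/4$ with probability at least $\tau/4>\delta$. The same is true for some fixed $f$. On this event the mispredicted set has measure above $\epsilon$. ∎

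### 4.1. Limits on every space

The first bound applies to all rules.

**Theorem 4**

If $P(J_p\rho)\ge2$ and $\epsilon,\delta<1/(4p+4)$, every successful rule has
$$m\ge\max\Bigl\{\frac{P(J_p\rho)}{16(p+1)\epsilon},\ \frac{\ln(1/(2\delta))}{4\epsilon}\Bigr\}.$$

*Proof*

Take a finite set $Z$ with least distance $r'>J_p\rho$. Assign to its points independent uniformly chosen vertices of a regular simplex in $R^p$ with edge $Br'$. No ball of radius $\gamma$ contains all $p+1$ vertices, so Lemma 3 applies with $\tau=1/(p+1)$.

For the second term, give two points $z_0,z_1\in Z$ probabilities $1-2\epsilon$ and $2\epsilon$. Set $f(z_0)=0$ and $f(z_1)=\pm Br'u$, for a unit vector $u$ and a random sign. The rule fails with probability at least $\frac12(1-2\epsilon)^m\ge\frac12e^{-4\epsilon m}$. ∎

Since $J_1=2$, Theorems 1 and 4 agree up to an absolute constant. For any $p$ and $r>J_p\rho$, a countably infinite space with all distances equal to $r$ has $P(r)=1$, yet no sample size suffices on it. So the radius in Theorem 2 is critical.

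Linear rules reach their limit sooner, even when negative weights are allowed.

**Theorem 5**

Let $0<\eta<1$, $P((1+\eta)\rho)\ge2$, and $\epsilon,\delta<\eta^2/4096$. Every successful linear rule has
$$m\ge2^{-14}\eta^2P((1+\eta)\rho)/\epsilon .$$

*Proof*

It suffices to use one output. Take a finite set $Z$ with mutual distances above $(1+\eta)\rho$. Choose $q=1/2$ or $q=\eta^2/256$ by a fair coin. Set $f(a)=(1+\eta)\gamma b_a$, where, given $q$, the $b_a$ are independent bits with mean $q$.

Fix a training sequence, an absent point $z$, and the rule's randomness. After merging repeated instances, the prediction is $(1+\eta)\gamma V$, where $V=\sum_{a\ne z}w_ab_a$ with fixed weights. Let
$$T=\Bigl(\sum w_a\Bigr)^2+\sum w_a^2 .$$

Suppose $T<32$, and condition on $q=\eta^2/256$. Then $E[V^2]\le qT$, so $|V|<\eta/2$ with probability at least $1/2$. Independently, $b_z=1$ with probability $q$. When both occur, the error exceeds $(1+\eta)(1-\eta/2)\gamma\ge\gamma$.

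Suppose $T\ge32$, and condition on $q=1/2$. Then $|2V|$ is distributed as the absolute value of a sum with independent random signs, whose coefficients are $\sum w_a$ and the individual $w_a$. Its second moment is $T$ and its fourth moment is at most $3T^2$. By the Paley–Zygmund inequality, $4V^2\ge T/2$ with probability at least $1/12$. Then $|V|\ge2$, and the error again exceeds $\gamma$.

In both cases Lemma 3 applies with $\tau=\eta^2/1024$. ∎

The same infinite equilateral space shows that no bound in terms of $P(r)$ holds for linear rules when $r>\rho$ and $\epsilon,\delta$ are small.

### 4.2. Examples on either side of $\sqrt2\rho$

The first example shows that the factor $1/\eta$ in Theorem 3 is necessary.

**Theorem 6**

Let $0<\eta\le1/6$, $p\ge1/(2\eta)$, $r=(1-\eta)\sqrt2\rho$, and $\epsilon,\delta<1/8$. For every positive integer $N$, there is a finite space with $P(r)=N$ on which every successful rule has $m\ge N/(192\eta\epsilon)$.

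*Proof*

Let $K=\lfloor1/(2\eta)\rfloor-1$, so that $2\le K\le p$ and $K\ge1/(6\eta)$. Form $N$ groups of $K$ points, with distance $r$ inside a group and $2r$ between groups.

Let $0,y_1,\dots,y_K\in R^p$ be the vertices of a regular simplex with edge $Br$. For each group, choose an independent uniformly random orthogonal map $G$, and give the group's $i$th point the value $Gy_i$. The slope is at most $B$.

The distance from $y_i$ to the span of the other vertices is the altitude $Br\sqrt{(K+1)/(2K)}$. This exceeds $\gamma$, because $(1-\eta)^2>1-2\eta\ge K/(K+1)$. Let $F$ be the orthogonal map that fixes this span and negates its orthogonal complement. Then $G$ and $GF$ have the same distribution and agree at the other vertices, but their images of $y_i$ are more than $2\gamma$ apart. Lemma 3 applies to all $NK$ points with $\tau=1/2$. ∎

Above $\sqrt2\rho$ the behavior changes abruptly. We use two results on orthogonality.

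- Frankl and Rödl (1987): there is a constant $c_0>0$ such that, when 4 divides $p$, a subset of $\{-1,1\}^p$ with no orthogonal pair has at most $(2-c_0)^p$ members.
- Alon and Szegedy (1999): there is a constant $c_1>0$ such that, for all positive integers $N$ and $p$, there are at least $p^{c_1\log_2(N+2)/\log_2\log_2(N+2)}$ nonzero vectors in $R^p$ among any $N+1$ of which some two are orthogonal.

**Theorem 7**

Fix $r>\sqrt2\rho$ and $\epsilon,\delta<1/8$. For every $p\ge4$, there is a finite space on which every successful rule has $m\ge e^{cp}P(r)/(32\epsilon)$. Moreover, no polynomial in $p$ and $P(r)$ bounds the number of instances needed on all finite spaces.

*Proof*

Given unit vectors $u_1,\dots,u_M$ with $M\ge2$, let $X=\{1,\dots,M\}$. For $i\ne j$, put $d(i,j)=r$ if $u_i$ and $u_j$ are orthogonal, and $d(i,j)=2r$ otherwise. Then $P(r)$ is the size of the largest subfamily with no orthogonal pair.

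Set $f(i)=\pm Br\,u_i/\sqrt2$, with independent random signs. Orthogonal pairs have values exactly $Br$ apart, and other pairs have values at most $\sqrt2Br$ apart. So the slope is at most $B$. The two possible values at a point are $\sqrt2Br>2\gamma$ apart, and Lemma 3 gives $m\ge M/(32\epsilon)$.

For the first claim, use all normalized sign vectors in $4\lfloor p/4\rfloor$ coordinates. For the second, use the normalized Alon–Szegedy vectors. They give $P(r)\le N$, while $M$ grows at least as a power of $p$ whose exponent is unbounded in $N$. ∎

### 4.3. Consequences for the unit cube

We return to the domain considered by Kibler *et al.*, where the different radii become exponential differences in sample size.

**Corollary**

Let $X=[0,1]^n$, $n\ge2$, with the distance of any $\ell_q$ norm. Suppose $\rho<1/(2n)$ and $\epsilon\le\delta=10^{-4}n^{-2}$. Put $M=P(2\rho)/\epsilon$.

1. For one output, the optimal number of instances is $\Theta(M)$.
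2. For any $p$, $O(n2^{n/2}M\ln^2M)$ instances suffice. For $p\ge n$, $\Omega(2^{n/2}M/n)$ are necessary.
3. Every linear rule needs $\Omega(2^nM/n^2)$ instances.

*Proof*

We claim that $r^nP(r)\ge t^nP(t)/e$ whenever $0<r,t<1/n$. Repeat a largest packing at radius $t$ periodically, with period $1+1/n$ in each coordinate. Mutual distances still exceed $t$, and the density is at least $P(t)/e$. Some cube of side $t/r$ therefore contains at least $(t/r)^nP(t)/e$ points. Rescaling that cube proves the claim.

It follows that $P(r)$ is within a factor $e$ of $(2\rho/r)^nP(2\rho)$ for all $r\le2\rho$. A grid shows that $P(2\rho)\ge(n+1)^n$, which absorbs the terms in $\ln(1/\delta)$ and gives $\ln(n2^{n/2}M)=O(\ln M)$.

Part 1 now follows from Theorems 1 and 4. Part 2 follows from Theorem 3 with $\eta=1/n$, and from Theorem 4 applied to $n$ of the outputs. Part 3 follows from Theorem 5 with $\eta=1/n$. ∎

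## 5. Discussion

The radius $\gamma/2B$ of Kibler *et al.* can be doubled for linear rules and quadrupled for one output. With arbitrarily many outputs it can be multiplied by any factor below $2\sqrt2$. None of these factors can be improved. Their expectation about storage holds at the larger radii as well: the filter rule keeps at most $2P(2\rho)$ instances for one output, and the averaging rule keeps a number that does not depend on $p$.

Some gaps remain. For $p\ge2$ we have not determined the sample size at exactly $\sqrt2\rho$ or exactly $J_p\rho$. Between those radii, our upper and lower bounds differ in their growth with $p$. Theorems 3 and 6 differ by a squared logarithm. The examples of Sect. 4.2 use specially built metrics, and we do not claim that the cube forces a factor exponential in $p$. Finally, all three algorithms give special weight to extreme values, and their guarantees assume noise-free instances.
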